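# Federated Bandit: The Exact Regret Constant and the Price of Gossiping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated bandit of Zhu, Zhu, Liu and Liu, $N$ agents observe biased rewards from $M$ arms, the value of an arm is the average of its local means, and one pair of neighbors in a graph $G$ communicates per round. We determine the smallest possible coefficient of $\log T$ in the regret of the worst-off agent. The result covers all reward distributions on $[0,1]$ with best mean below one, and every privacy level $\epsilon\in(0,\infty]$. An anytime gossiping algorithm, `Fed_Audit`, attains the coefficient without knowing $G$, and no consistent algorithm does better, even with a trusted server. The coefficient is at most $\frac1N\sum_{\Delta_k>0}(\frac1{2\Delta_k}+\frac1\epsilon)$, where $\Delta_k$ is the gap of arm $k$. It can be $N$ times smaller than that of any algorithm that keeps the agents' sample counts equal. In finite time the network adds only $O(\tau_G)$ regret, where $\tau_G$ is the expected time for all agents to hear from one another. We prove that this term is optimal within a factor $O(\log N)$ on every connected graph.

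## 1 Introduction

Federated bandits model institutions that choose among the same actions, see differently biased outcomes, and cannot pool their raw data. Zhu et al. [1] introduced the fully decentralized version. Their main theorem bounds each agent's regret under `Gossip_UCB` by roughly $\sum_k 8N\log T/\Delta_k$, plus a term of order $\sum_k\Delta_k(MN+(1-\lambda_2)^{-2})$. Here $\lambda_2$ is the second eigenvalue of the expected gossip matrix. Their private variant, `Fed_UCB`, pays a further $O(NM\log^{2.5}T/\epsilon)$. They left open the correct dependence on $N$ and $G$.

**Motivations.** Later work reduced the non-private leading term to order $\sum_k\log T/(N\Delta_k)$. Such bounds see an instance only through its gaps. They do not say how much exploration a heterogeneous instance requires, or which agents should do it.

**Examples.** Suppose a treatment always succeeds at every clinic but one. Only that clinic can show that the treatment is inferior overall, so trials elsewhere are wasted. If different treatments fail at different clinics, the clinics should divide the work. Remark 3 shows that this can save a factor $N$.

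**Overview of technical challenges.** The best division of work depends on the unknown distributions, and it couples all arms when the objective is the worst individual regret. It must be learned from private messages without losing a constant factor. The lower bound in terms of the graph has a separate difficulty: an agent may learn an average long before it has heard from everyone.

**Contributions.** (1) We give an anytime private gossiping algorithm whose regret has the optimal coefficient of $\log T$ (Theorems 1 and 2). To our knowledge, this is new for federated bandits even without privacy. (2) The same algorithm has a finite-time bound whose network term depends on neither $T$ nor $M$. (3) We show that this term is optimal within $O(\log N)$ on every graph (Theorem 3).

| Per agent | Leading term, per arm | Privacy cost, per arm | Network term |
|---|---|---|---|
| Zhu et al. [1] | about $8N\log T/\Delta_k$ | $O(N\log^{2.5}T/\epsilon)$ | $O(\sum_k\Delta_k/(1-\lambda_2)^2)$ |
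| Liu et al. [4], Erdős–Rényi links | $64\log T/(N\Delta_k)$ | not private | grows as $\log T$ |
| This paper | optimal; asymptotically at most $\log T/(2N\Delta_k)$ | asymptotically at most $\log T/(N\epsilon)$ | $O(\tau_G)$ |

### 1.1 Related Works

**Distributed MAB.** Individual regret of order $N^{-1}\log T$ was obtained in [2, 3, 4], and [5] gives near-optimal guarantees for both stochastic and adversarial rewards. For collaborative bandits with a server, Réda et al. [6] proved a Gaussian lower bound on group regret. Shidani and Vakili [7] matched it up to an absolute constant, using a pilot sample, an estimated allocation and a fallback policy. We use the same three ingredients. Describing optimal regret by an allocation program goes back to Graves and Lai [8].

**Information propagation and gossiping.** As in [1], the communication model is that of Boyd et al. [9]. Our agents relay private statistics instead of averaging them, and they exploit while they wait. Li and Song [10] used such a scheme with a global synchronization clock, which we do not need.

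**Federated learning and privacy preserving bandit.** The privacy cost in [10] is of order $\log^{1.5}T$. Private elimination with fresh samples in each phase is due to Sajed and Sheffet [11]. Azize et al. [12] found the optimal private constant for one agent with Bernoulli rewards. Our Lemma 8 adapts their double change of environment; see also Jacobsen et al. [13] for simple hypothesis testing. Our scores clip the dual functions of Honda and Takemura [14]. Clipped likelihood ratios and bets appear in [13, 15, 16]. Multiplying local bets and taking the least favorable vector of local means is the stratified test of Spertus et al. [17].

## 2 Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. In round $t$, agent $i$ pulls arm $a_i(t)$ and sees $X_{i,a_i(t)}(t)$. The entries $X_{i,k}(t)$ of the reward table are independent, with law $\nu_{i,k}$ on $[0,1]$ and mean $\mu_{i,k}$. Put $\mu_k=\frac1N\sum_i\mu_{i,k}$. Let arm 1 be a best arm, with ties allowed, and put $\Delta_k=\mu_1-\mu_k$. If $n_{i,k}(T)$ counts the pulls of arm $k$ by agent $i$, the regret of agent $i$ is
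$$R_i(T)=\sum_k\Delta_k\,\mathbb E[n_{i,k}(T)].$$

We measure the vector $R(T)$ in the norm $\|v\|_p=(\frac1N\sum_i|v_i|^p)^{1/p}$, for a chosen $p\in[1,\infty]$. The case $p=\infty$ bounds every agent's regret, as in [1], and $p=1$ gives the average regret.

Agents know $N$, $M$, $\epsilon$ and $p$. They have no labels and know neither $G$ nor $T$. We write $\bar x$ for the average of a vector $x$, and $\lesssim$ hides absolute constants.

### 2.1 Privacy Guarantee

**Definition 1.** An algorithm is *$\epsilon$-private* if the following holds for every agent, every $T$, and every behavior of the other agents and the network. Changing one entry of the agent's reward table changes the probability of any event concerning its pulls and messages up to round $T$ by a factor of at most $e^\epsilon$.

The value $\epsilon=\infty$ imposes no constraint. Our lower bound uses only a weaker consequence, which we call *action privacy*: the array of all agents' actions is $\epsilon$-differentially private with respect to one table entry.

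### 2.2 Communication Graph

The graph $G$ is connected, with edge set $E$ and diameter $D$. After the pulls of each round, an independent uniform edge is activated and its endpoints exchange messages. There is no other communication. In particular, we do not use the per-round exchange of counters with all neighbors that is allowed in [1].

Say that $u$ *reaches* $v$ during a time window if the edges of some path from $u$ to $v$ are activated in order within it. Let $\tau_G$ be the expected time until every agent has reached every other. Appendix B.4 verifies the standard bounds
$$\tau_G\lesssim\min\Big\{\frac{\log N}{1-\lambda_2},\ |E|(D+\log N)\Big\}.\tag{1}$$

### 2.3 The Regret Constant

For $\lambda\ge0$, a law $P$ on $[0,1]$, and $x,z\in[0,1]$, define a score and a divergence:
$$g_\lambda(z)=\min\{\epsilon,\ \log(1+\lambda(1-z))\},$$
$$d(P,x)=\sup_{\lambda\ge0}\big\{\mathbb E_P\,g_\lambda(X)-\log(1+\lambda(1-x))\big\}.$$
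Write $d_{i,k}(x)=d(\nu_{i,k},x)$. Suppose $\mu_1<1$, and let $\mathcal A=\{x\in[0,1)^N:\bar x>\mu_1\}$. These are vectors of local means that would make an arm the best. For $\Delta_k>0$, the sampling rates that rule them all out form the set
$$\mathcal W_k=\Big\{w\in[0,\infty)^N:\ \sum_iw_i\,d_{i,k}(x_i)\ge1\ \text{ for all }x\in\mathcal A\Big\}.$$
Define
$$C_p=\inf_{w_k\in\mathcal W_k}\Big\|\sum_{\Delta_k>0}\Delta_kw_k\Big\|_p,\qquad B=\frac1N\sum_{\Delta_k>0}\Big(\frac1{2\Delta_k}+\frac1\epsilon\Big).$$

**Proposition 1.** *We have $C_p\le B$. Moreover, for $c\in(0,\infty)^N$ let $\gamma_k(c)=\inf_{x\in\mathcal A}\max_i d_{i,k}(x_i)/c_i$. Then*
$$C_1=\frac1N\sum_{\Delta_k>0}\frac{\Delta_k}{\gamma_k(\mathbf 1)},\qquad C_\infty=\sup_{c>0,\ \sum_ic_i=1}\ \sum_{\Delta_k>0}\frac{\Delta_k}{\gamma_k(c)}.$$

The proof is in Appendix B.1. The number $\gamma_k(\mathbf 1)$ is the common divergence budget at which the agents' optimistic local means average to $\mu_1$.

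## 3 `Fed_Audit`

The algorithm has three parts.

1. A relay protocol lets all agents carry out the same sequence of batches.
2. Repeated elimination *sweeps* give the finite-time guarantee.
3. Occasional *audits* collect evidence against suboptimal arms at the optimal rates. Eventually this evidence keeps those arms out of all sweeps, so only the audits contribute to the leading constant.

### 3.1 Preliminaries

**Batches:** Each agent initially draws a uniform tag in $[0,1]$. A batch prescribes a list of pulls for each agent, and all lists have the same length. On finishing its list, an agent publishes a *record* containing its tag, the batch number and some noisy sums. It then pulls a *default arm*, discarding the rewards, until it holds all $N$ records of the batch.

On an activated edge, each endpoint sends the records it holds and has not yet sent on that edge. The next batch is a deterministic function of the records, with agents ordered by their tags. All agents therefore compute the same batch.

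**Noisy sums:** Every noisy sum uses its own fresh rewards from one arm and its own noise $\xi$, with density $e^{-|\xi|}/2$. A *mean sum* is $\sum X+\xi/\epsilon$. A *$\lambda$-score sum* is $\sum g_\lambda(X)+\xi$.

**Estimate of rewards:** To form a *network estimate of size $n$* for an arm, each agent publishes a mean sum of $n$ pulls, and the total is divided by $Nn$.

**Confidence radius:** Put $\ell_s=\log(4M)+2s$ and
$$\beta(n,\ell)=\sqrt{\frac{\ell}{2Nn}}+\frac{3(\ell+\sqrt{N\ell})}{Nn\epsilon}.$$
Let $n_0$ be the least positive integer with $\beta(n_0,\ell_0)\le1$. Set $n_m=2^mn_0$ and $\beta_{m,s}=\beta(n_m,\ell_s)$. Then
$$n_0\le1+\frac{2\ell_0}N+\frac{6(\ell_0+\sqrt{N\ell_0})}{N\epsilon},\qquad \beta_{s,s}\le(1+2s)2^{-s/2}.\tag{2}$$

**Certificates:** For $w,\lambda\in[0,\infty)^N$ and $y\le1$, let
$$\Lambda(w,\lambda,y)=\max_{x\in[0,1]^N,\ \bar x\ge y}\ \sum_iw_i\log(1+\lambda_i(1-x_i)),$$
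$$V_k(w,\lambda,y)=\sum_iw_i\,G_{i,k}(\lambda_i)-\Lambda(w,\lambda,y),\qquad G_{i,k}(\lambda_i)=\mathbb E_{\nu_{i,k}}g_{\lambda_i}(X).$$
Both functions are jointly continuous. For continuity in $y$, note that a feasible $x$ can be made feasible for $y+\delta\le1$ by raising its coordinates by at most $N\delta$ in total.

**Lemma 1 (Certificates).** *If $\mu_1<1$ and $w\in\mathcal W_k$, then $\sup_\lambda V_k(w,\lambda,\mu_1)\ge1$.*

Thus one score per agent suffices against all alternatives at once. The proof is in Appendix B.2.

### 3.2 Algorithm

**Algorithm 1: `Fed_Audit`.** Let $k_{-1}$ be any fixed arm. For $s=0,1,2,\dots$, perform sweep $s$ with default arm $k_{s-1}$:

1. If $s=q^2$ for an integer $q\ge2$, run audit $q$. It returns a threshold $y_q$ and evidence $\zeta_{q,k}\ge0$ against each arm.
2. Compute
$$Z_k(s)=\sum_{2\le q\le\sqrt s}\zeta_{q,k}\,\mathbf 1\{y_q\le\underline\mu_{s-1}\},\qquad z_s=s\log2+2\log(s+2).$$
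Let $S=\{k:Z_k(s)<z_s\}$. If this set is empty, let $S=[M]$.
3. For each level $m=0,\dots,s$, do the following.
   - In one batch, compute and store a network estimate $\vartheta_{k,m}$ of size $n_m$ for each $k\in S$ that does not already have one. Skip the batch if there is no such arm.
   - Remove from $S$ all arms with $\vartheta_{k,m}<\max_{j\in S}\vartheta_{j,m}-2\beta_{m,s}$.
4. Choose $k_s\in\arg\max_{k\in S}\vartheta_{k,s}$ and set $\underline\mu_s=\vartheta_{k_s,s}-\beta_{s,s}$.

**Algorithm 2: Audit $q$.** All $\zeta_{q,k}$ are zero unless assigned in step 4. Set
$$r=\lceil\log q\rceil,\qquad \Gamma=\{0,\tfrac1r,\tfrac2r,\dots,r\},\qquad b=\Big\lfloor\frac q{NMr^3}\Big\rfloor,$$
$$h_q=2q(1+1/r)\log2,\qquad y_q=\min\{1,\ \underline\mu_{q^2-1}-1/q\}.$$

1. *Pilot.* Stop if $b=0$. Otherwise, in one batch, compute a network estimate $\hat\mu_k$ of size $b$ for every arm. In the same batch, each agent $i$ publishes a $\lambda$-score sum of $b$ pulls for every arm $k$ and every $\lambda\in\Gamma$. Dividing it by $b$ gives $\hat G_{i,k}(\lambda)$. Put
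$$\hat\Delta_k=\max_j\hat\mu_j-\hat\mu_k,\qquad\beta'_q=\beta(b,\log(4Mq^2)),\qquad K=\{k:\hat\Delta_k\ge4\beta'_q\}.$$
2. *Plan.* Choose $w_k,\lambda_k\in\Gamma^N$ for $k\in K$ to minimize $\hat c_q=\|\sum_{k\in K}\hat\Delta_kw_k\|_p$ subject to
$$\sum_iw_{i,k}\hat G_{i,k}(\lambda_{i,k})-\Lambda(w_k,\lambda_k,y_q)\ge1\qquad(k\in K).\tag{3}$$
3. *Budget check.* Stop if $K$ is empty, if (3) is infeasible, or if $\hat c_q>\frac2N\sum_{k\in K}\big(\frac1{2\hat\Delta_k}+\frac1\epsilon\big)$.
4. *Test.* In one batch, each agent $i$ publishes, for every $k\in K$, a $\lambda_{i,k}$-score sum $Y_{i,k}$ of $\lfloor h_qw_{i,k}\rfloor$ pulls. Each list has length at most $Mrh_q\le3q^2$ and is padded to length $3q^2$ with the default arm. For $k\in K$, set
$$\zeta_{q,k}=\Big[\Big(1-\frac1q\Big)\Big(\sum_iY_{i,k}-h_q\Lambda(w_k,\lambda_k,y_q)\Big)-(N+2)\log q\Big]_+.$$

For the analysis, draw in advance the tags and a separate supply of rewards and noise for every possible noisy sum. This leaves the law of the process unchanged. Every $\vartheta_{k,m}$ is then defined whether or not it is computed, and the sequence of batches is independent of the edge activations.

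### 3.3 Guarantees on Privacy and Synchronization

**Lemma 2 (Privacy).** *`Fed_Audit` is $\epsilon$-private.*

*Proof.* Fix a transcript of an agent, including its tag, its incoming messages and its published sums. The transcript determines the agent's pulls and which table entries enter which sum. Its likelihood depends on the agent's table only through a product of Laplace densities, one for each sum.

Each entry enters at most one sum. It moves a mean sum by at most $1$, against noise of scale $1/\epsilon$. It moves a score sum by at most $\epsilon$, against noise of scale $1$. In either case the likelihood changes by a factor of at most $e^\epsilon$. ∎

**Lemma 3 (Waiting time).** *Conditionally on the variables drawn in advance, an agent waits at most $2\tau_G$ rounds in expectation after any given batch.*

*Proof.* Let $F_j$ be the round in which the last agent finishes its list for batch $j$. Let $\Theta_j$ be the number of rounds after $F_j$ until every agent has reached every other, and put $F_0=\Theta_0=0$. Since $F_j$ is a stopping time for the activations, $\Theta_j$ has conditional mean $\tau_G$ for $j\ge1$.

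Every agent starts batch $j$ between rounds $F_{j-1}+1$ and $F_{j-1}+\Theta_{j-1}+1$. The lists have equal length, so every agent finishes at most $\Theta_{j-1}$ rounds before $F_j$. It therefore waits at most $\Theta_{j-1}+\Theta_j$ rounds. ∎

### 3.4 Concentration Bounds for Estimates and Evidence

#### Step I: Network estimates

**Lemma 4.** *A network estimate of size $n$ for arm $k$ is within $\beta(n,\ell)$ of $\mu_k$ with probability at least $1-4e^{-\ell}$.*

*Proof.* By Hoeffding's inequality, the average of the $Nn$ rewards is within $\sqrt{\ell/(2Nn)}$ of $\mu_k$, except with probability $2e^{-\ell}$.

For the noise, $\mathbb Ee^{\theta\xi}=(1-\theta^2)^{-1}\le e^{2\theta^2}$ when $|\theta|\le1/2$. Take $\theta=\min\{1/2,\sqrt{\ell/(2N)}\}$ in Chernoff's bound. Except with probability $2e^{-\ell}$,
$$\Big|\sum_i\xi_i\Big|\le2N\theta+\ell/\theta\le3(\ell+\sqrt{N\ell}).\qquad∎$$

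Let $\mathcal G_s$ be the event that $|\vartheta_{k,m}-\mu_k|\le\beta_{m,s}$ for all $k$ and all $m\le s$. Let $\mathcal P_q$ be the event that $|\hat\mu_k-\mu_k|\le\beta_q'$ for all $k$ in pilot $q$. Union bounds give
$$\mathbb P(\mathcal G_s^c)\le(s+1)e^{-2s}\le e^{-s},\qquad\mathbb P(\mathcal P_q^c)\le q^{-2}.$$
On $\mathcal G_s$ we have $\underline\mu_s\le\mu_{k_s}\le\mu_1$. On $\mathcal P_q$ we have $|\hat\Delta_k-\Delta_k|\le2\beta_q'$, and hence
$$\tfrac12\hat\Delta_k\le\Delta_k\le\tfrac32\hat\Delta_k\qquad(k\in K).\tag{4}$$

#### Step II: The best arm is rarely excluded

Let $\mathcal H_s=\mathcal G_s\cap\{Z_1(s)<z_s\}$.

**Lemma 5.** *We have $\mathbb P(\mathcal H_s^c)\lesssim2^{-s}(s+2)^{-2}$. On $\mathcal H_s$, every arm that survives level $m$ of sweep $s$ has $\Delta_k\le4\beta_{m,s}$, and*
$$\mu_1-2\beta_{s,s}\le\underline\mu_s\le\mu_{k_s}\le\mu_1.\tag{5}$$

*Proof.* Condition on the batches before test $q$. Suppose that the test is run, that $1\in K$, and that $y_q\le\mu_1$. Let $U$ be the value of $\sum_iY_{i,1}-h_q\Lambda(w_1,\lambda_1,y_q)$ without the noise. The vector $(\mu_{i,1})_i$ is feasible in the definition of $\Lambda$, so
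$$\mathbb Ee^U\le e^{-h_q\Lambda(w_1,\lambda_1,y_q)}\prod_i\big(1+\lambda_{i,1}(1-\mu_{i,1})\big)^{h_qw_{i,1}}\le1.$$
With $\theta=1-1/q$, Jensen's inequality gives $\mathbb Ee^{\theta U}\le1$. The $N$ noise variables contribute a factor $(1-\theta^2)^{-N}\le q^N$. Therefore $\mathbb Ee^{\zeta_{q,1}}\le1+q^{-2}$.

Set $Z^*=\sum_q\zeta_{q,1}\mathbf 1\{y_q\le\mu_1\}$. Successive conditioning and monotone convergence give
$$\mathbb Ee^{Z^*}\le\prod_{q\ge2}(1+q^{-2})<2.$$
On $\mathcal G_{s-1}$ we have $Z_1(s)\le Z^*$. Thus $\mathbb P(\mathcal H_s^c)\le e^{-s}+e^{-(s-1)}+2e^{-z_s}$, which proves the first claim.

On $\mathcal H_s$, arm 1 starts in $S$ and is never removed. A survivor of level $m$ satisfies $\vartheta_{k,m}\ge\vartheta_{1,m}-2\beta_{m,s}$, so its gap is at most $4\beta_{m,s}$. Finally, $\vartheta_{k_s,s}\ge\vartheta_{1,s}\ge\mu_1-\beta_{s,s}$ gives (5). ∎

#### Step III: Suboptimal arms are excluded at the optimal cost

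Let $c_q=\|\sum_{k\in K}\Delta_kw_k\|_p$ be the true cost of plan $q$, with $c_q=0$ if the test is not run.

**Lemma 6.** *Suppose $\mu_1<1$ and some arm is suboptimal. Almost surely, $\limsup_qc_q\le C_p$, and there is a finite $\sigma$ such that $S$ contains only optimal arms in every sweep $s>\sigma$.*

*Proof.* Constants in this proof may depend on the instance. The scores in audit $q$ lie in $[0,r]$. Pilot sums have $\Theta(q/r^3)$ terms, and test sums have at most $3rq$ terms. By Hoeffding's inequality and the Laplace tail, each of the $O(r^2)$ inequalities
$$|\hat G_{i,k}(\lambda)-G_{i,k}(\lambda)|\le q^{-1/3},\qquad\big|Y_{i,k}-\lfloor h_qw_{i,k}\rfloor G_{i,k}(\lambda_{i,k})\big|\le q^{2/3}\tag{6}$$
fails with probability at most $\exp(-\Omega(q^{1/3}/r^5))$. For the second inequality we condition on the plan.

By the Borel–Cantelli lemma, almost surely (6), $\mathcal P_q$ and $\mathcal H_s$ hold for all large $q$ and $s$. Fix such an outcome. Then $\hat\Delta_k\to\Delta_k$, the set $K$ is eventually the set of suboptimal arms, and $y_q\to\mu_1$ by (5).

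*Cost.* Fix $\eta>0$ and $w_k^*\in\mathcal W_k$ with $\|\sum_k\Delta_kw_k^*\|_p\le C_p+\eta$. The function $V_k$ is homogeneous in $w$, so Lemma 1 gives $\lambda_k^*$ with
$$V_k((1+\eta)w_k^*,\lambda_k^*,\mu_1)>1.$$
Round $(1+\eta)w_k^*$ and $\lambda_k^*$ down to the grid. By continuity and (6), the rounded plan satisfies (3) for all large $q$. Hence $\limsup\hat c_q\le(1+\eta)(C_p+\eta)$.

Letting $\eta\to0$ gives $\limsup\hat c_q\le C_p\le B$. The budget in step 3 tends to $2B>0$, so all late tests are run. Since $\hat\Delta_k/\Delta_k\to1$ on $K$, we also get $\limsup c_q\le C_p$.

*Evidence.* For a suboptimal arm and large $q$, (3) and (6) give
$$\sum_iY_{i,k}-h_q\Lambda(w_k,\lambda_k,y_q)\ge h_q-N\big(h_qrq^{-1/3}+r+q^{2/3}\big).$$
The error is $O(q^{2/3}\log q)$, while $h_q-2q\log2$ is of order $q/\log q$. So there is $q_1$ such that, for all $q\ge q_1$,
$$\zeta_{q,k}\ge2q\log2+\sqrt q\qquad\text{and}\qquad y_q\le\mu_1-1/q.$$
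For large $s$ and $q_1\le q\le\sqrt s$, (2) and (5) give $y_q\le\mu_1-s^{-1/2}\le\underline\mu_{s-1}$. All these audits therefore count in $Z_k(s)$. With $Q=\lfloor\sqrt s\rfloor$,
$$Z_k(s)\ge Q^2\log2+\tfrac23Q^{3/2}-O(1),\qquad z_s\le Q^2\log2+O(Q).$$
Thus every suboptimal arm is excluded for large $s$. On $\mathcal H_s$ arm 1 is not excluded, so $S$ is not reset to $[M]$. ∎

### 3.5 Regret Upper Bound for `Fed_Audit`

**Theorem 1.** *Let $\epsilon\in(0,\infty]$ and $p\in[1,\infty]$. `Fed_Audit` is $\epsilon$-private. For every connected graph, every instance and every $T\ge1$, with $\ell=\log(2MT)$,*
$$\|R(T)\|_p\lesssim\sum_{\Delta_k>0}\Big(\frac{\ell}{N\Delta_k}+\frac{\ell+\sqrt{N\ell}}{N\epsilon}+\Delta_k\Big)+\tau_G.\tag{7}$$
*If $\mu_1<1$, then also*
$$\limsup_{T\to\infty}\frac{\|R(T)\|_p}{\log T}\le C_p\le\frac1N\sum_{\Delta_k>0}\Big(\frac1{2\Delta_k}+\frac1\epsilon\Big).\tag{8}$$

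*Proof.* Privacy is Lemma 2. We may assume that some arm is suboptimal. Level $s$ is new in sweep $s$, so that sweep lasts at least $2^s$ rounds. Only sweeps $s\le s_T=\lfloor\log_2T\rfloor$ can therefore begin by round $T$. We will use $\ell_{s_T}\le3\ell$ and $\frac1N\sum_k\Delta_k\le2B$. There are four kinds of pulls.

*Case 1: default pulls.* Sweep $s$ has at most $s+3$ batches and $3s$ rounds of padding. By (2) and Lemma 5, $\mathbb E\Delta_{k_s}\lesssim(s+1)2^{-s/2}$. By Lemma 3, each agent's regret from default pulls is at most
$$\sum_{s\ge0}\big(3s+2(s+3)\tau_G\big)\,\mathbb E\Delta_{k_{s-1}}\lesssim\tau_G.$$

*Case 2: elimination pulls.* In step 3 of sweep $s$, an agent pulls each arm at most $2^{s+1}n_0$ times. By Lemma 5, the sweeps in which $\mathcal H_s$ fails contribute $O(n_0\sum_k\Delta_k)$ in expectation over all time.

Now suppose that a level $m\ge1$ of a suboptimal arm $k$ is computed in a sweep $s\le u$ in which $\mathcal H_s$ holds. The arm survived level $m-1$, so $\Delta_k\le4\beta(n_m/2,\ell_u)$. One of the two terms of $\beta$ is then at least $\Delta_k/8$, which gives
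$$n_m\le\frac{64\ell_u}{N\Delta_k^2}+\frac{48(\ell_u+\sqrt{N\ell_u})}{N\epsilon\Delta_k}.$$
Each level is computed at most once, and the sizes double. These sweeps therefore cost each agent at most
$$A(u)=\sum_{\Delta_k>0}\Big(n_0\Delta_k+\frac{128\ell_u}{N\Delta_k}+\frac{96(\ell_u+\sqrt{N\ell_u})}{N\epsilon}\Big).$$
By (2), $A(s_T)$ is bounded by a constant times the sum in (7).

If $\mu_1<1$, Lemma 6 improves the bound to $A(\min\{\sigma,s_T\})$. Its ratio to $\log T$ is uniformly bounded for $T\ge2$ and tends to zero almost surely. By dominated convergence, its expectation is $o(\log T)$.

*Case 3: pilot pulls.* Pilot $q$ uses $(r^2+2)b\le3q/(Nr)$ pulls per agent and arm. The total cost is at most $6B\sum_{2\le q\le\sqrt{s_T}}q/\lceil\log q\rceil$. This is both $O(B\log T)$ and $o(\log T)$.

*Case 4: test pulls.* By convexity of the norm, the tests contribute at most $\sum_{2\le q\le\sqrt{s_T}}h_q\mathbb Ec_q$.

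On $\mathcal P_q$, the budget check and (4) give $c_q\le\frac92B$. Always $c_q\le r\sum_k\Delta_k$, and a test is run only if $r\le q/N$. So the event $\mathcal P_q^c$ contributes at most $2B/q$ to $\mathbb Ec_q$. Thus $\mathbb Ec_q\le6B$. If $\mu_1<1$, Lemma 6 and the reverse Fatou lemma, applied to $c_q\mathbf 1_{\mathcal P_q}$, give $\limsup\mathbb Ec_q\le C_p$.

Finally, $\sum_{2\le q\le\sqrt{s_T}}h_q$ is at most $4\log T$ and equals $(1+o(1))\log T$. Adding the four cases proves (7) and, with Proposition 1, (8). ∎

**Remark 1.** For $p=\infty$ and $\epsilon=\infty$, the explicit coefficient in (8) is about $16N^2$ times smaller than that in [1, Theorem 1]. On a ring, (1) gives a network term $O(N^2)$, whereas $(1-\lambda_2)^{-2}$ is of order $N^6$.

**Remark 2.** Each agent publishes $O(M\log T)$ numbers by round $T$, so each edge carries $O(NM\log T)$ numbers in total.

The bound (8) survives even if each message holds only one labeled number. Forward numbers in first-in, first-out order. During sweep $s$, every queue has length $O(NM(s+1))$. A batch is thus delivered within $O(DNM(s+1))$ successive periods in each of which every edge is activated. The series in Case 1 still converges, so only the term independent of $T$ changes.

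## 4 Optimality of `Fed_Audit`

### 4.1 Regret Lower Bound in Terms of the Rewards

An algorithm is *consistent* if $R_i(T)=o(T^\alpha)$ for every agent, every instance and every $\alpha>0$. In this subsection the algorithm may know $T$ and use a trusted server. We take $\infty\cdot0=0$.

**Lemma 7 (Alternatives).** *For every $P$ and $x\in[0,1)$ there are laws $L,Q$ on $[0,1]$ such that $Q$ has mean at least $x$ and*
$$\epsilon\,\mathrm{TV}(P,L)+\mathrm{KL}(L\|Q)\le d(P,x).$$

The proof is in Appendix B.3.

**Lemma 8 (Change of measure).** *Fix an arm $k$ and $x\in[0,1)^N$. Let $L_i,Q_i$ be given by Lemma 7 for $(\nu_{i,k},x_i)$. Form a second instance by replacing each $\nu_{i,k}$ with $Q_i$. For an action-private algorithm, the laws $\mathbb P,\mathbb P'$ of the actions up to round $T$ in the two instances satisfy*
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_i\mathbb E[n_{i,k}(T)]\,d_{i,k}(x_i).$$

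*Proof.* Let $X$ be the original table. Independently for each $(i,t)$, couple $X_{i,k}(t)$ maximally with $X'_{i,k}(t)\sim L_i$. Leave the other entries unchanged.

Let $\pi(a\mid X)$ be the probability of the action array $a$ given the table. It depends only on the entries selected by $a$. Put
$$U_a=\sum_{(i,t):\,a_i(t)=k}\log\frac{dL_i}{dQ_i}\big(X'_{i,k}(t)\big),\qquad U'_a=\epsilon\sum_{(i,t):\,a_i(t)=k}\mathbf 1\{X_{i,k}(t)\ne X'_{i,k}(t)\}.$$
A change of measure, followed by action privacy applied to each changed selected entry, gives
$$\mathbb P'(a)\ge\mathbb E\big[\pi(a\mid X')e^{-U_a}\big]\ge\mathbb E\big[\pi(a\mid X)e^{-U_a-U'_a}\big].$$
By Jensen's inequality,
$$\mathbb P(a)\log\frac{\mathbb P(a)}{\mathbb P'(a)}\le\mathbb E\big[\pi(a\mid X)(U_a+U_a')\big].$$
Sum over $a$. The event $a_i(t)=k$ is independent of the coupled pair in round $t$. So $(i,t)$ contributes
$$\mathbb P(a_i(t)=k)\big(\mathrm{KL}(L_i\|Q_i)+\epsilon\,\mathrm{TV}(\nu_{i,k},L_i)\big),$$
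and Lemma 7 finishes the proof. ∎

**Theorem 2.** *Let $\mu_1<1$. Every consistent action-private algorithm satisfies*
$$\liminf_{T\to\infty}\sum_i\frac{\mathbb E[n_{i,k}(T)]}{\log T}\,d_{i,k}(x_i)\ge1\qquad(\Delta_k>0,\ x\in\mathcal A),\tag{9}$$
*and hence $\liminf_T\|R(T)\|_p/\log T\ge C_p$. In particular, `Fed_Audit` has $\|R(T)\|_p/\log T\to C_p$.*

*Proof.* We use the data-processing argument of [18]. In the second instance of Lemma 8, arm $k$ is uniquely best. Let $\alpha$ and $\alpha'$ be the probabilities, in the two instances, that agent 1 pulls $k$ in a uniformly chosen round. Consistency gives $\alpha\to0$ and $1-\alpha'\le T^{-1+o(1)}$. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-\alpha)\log\frac1{1-\alpha'}-\log2\ge(1-o(1))\log T.$$
With Lemma 8, this proves (9).

Suppose that $\|R(T)\|_p/\log T$ has a finite limit along some sequence. Along a subsequence, the vectors $(\mathbb E[n_{i,k}(T)]/\log T)_i$ converge for all suboptimal $k$. By (9), their limits lie in the sets $\mathcal W_k$, so the limit of the norm is at least $C_p$. The last claim follows from Theorem 1, since (7) implies consistency. ∎

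**Remark 3 (Equal sample counts can lose a factor $N$).** Let $M=N+1$, and let arm 1 always pay $1-\frac1{2N}$. For $j\in[N]$, let arm $j+1$ pay $0$ to agent $j$ and $1$ to everyone else. All gaps equal $\frac1{2N}$.

We have $d_{i,j+1}\equiv0$ for $i\ne j$. As $x$ ranges over $\mathcal A$, the coordinate $x_j$ ranges over $(\frac12,1)$. So $\mathcal W_{j+1}=\{w\ge0:w_j\ge1/\chi\}$, where $\chi=\inf_{x>1/2}d(\delta_0,x)\in(0,\infty)$. This gives $C_p=1/(2N\chi)$.

Now suppose that an algorithm keeps the agents' expected counts of each arm within $o(\log T)$ of one another, as the consistency rule of [1] does. By (9), every agent pulls every suboptimal arm at least $(1/\chi-o(1))\log T$ times in expectation. Its regret coefficient is at least $NC_p$.

### 4.2 Regret Lower Bound in Terms of the Graph

Let $\mathsf t(u,J)$ be the time for $u$ to reach some member of $J$. By time reversal, it has the same law as the time for some member of $J$ to reach $u$. Define
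$$\kappa=\max\{\mathbb E\,\mathsf t(u,J):u\in[N],\ |J|\ge N/2\}.$$
Independent attempts in consecutive windows of length $t$ show that
$$\mathbb P(\mathsf t(u,J)\le t)\cdot\mathbb E\,\mathsf t(u,J)\le t.\tag{10}$$

We first show that $\tau_G$ exceeds $\kappa$ by at most a logarithmic factor. In Lemmas 9 and 10, let the edges ring on independent Poisson clocks of rate $1/|E|$. This preserves all expected times, and (10) still holds. Put $\rho(u,v)=\mathbb E\,\mathsf t(u,\{v\})$. This is a metric, by time reversal and the strong Markov property. Let $I_v(t)$ be the set reached from $v$ by time $t$.

**Lemma 9 (Two rumors).** *For $u\ne v$, we have $\mathbb P(I_u(t)\cap I_v(t)\ne\emptyset)\le2t/\rho(u,v)$.*

*Proof.* Compare the pair of sets with a pair driven by two independent families of clocks. While the sets are disjoint, they acquire outside vertices at the same rates in both models. An edge between the two sets makes them meet at rate $1/|E|$ in the original model and $2/|E|$ in the independent model. Meeting by time $t$ is therefore at least as likely in the independent model.

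By time reversal, the independent pair has the law of $I_u(t)$ together with the set of vertices that reach $v$ during $(t,2t]$. These sets intersect exactly when $u$ reaches $v$ by time $2t$. Now apply (10). ∎

**Lemma 10.** *On every connected graph, $\tau_G\lesssim\kappa\log N$.*

*Proof.* Let $H=\max_{u,v}\rho(u,v)$ and $J_v=\{u:\rho(u,v)\ge H/4\}$.

*Step I: $H\le128\kappa\log_2N$.* Suppose first that $|J_v|<N/2$ for some $v$. By the triangle inequality, there is $u$ with $\rho(u,v)\ge H/2$. Reaching the complement of $J_v$ from $u$, and then reaching $v$, takes expected time at most $\kappa+H/4$. Hence $H\le4\kappa$.

Suppose instead that $|J_v|\ge N/2$ for all $v$. Define
$$\phi_j=\min_v\mathbb E\log_2|I_v(2j\kappa)|.$$
We claim that $\phi_{j+1}\ge\phi_j+\frac14$ whenever $32j\kappa\le H$.

Fix $v$. By Markov's inequality, with probability at least $1/2$ it reaches some $v'\in J_v$ by time $2\kappa$. If it does not, put $v'=v$. Let $I$ and $I'$ be the sets reached from $v$ and $v'$ during the next $2j\kappa$ units of time. Both lie in $I_v(2(j+1)\kappa)$, and the clocks in this window are independent of $v'$. Given $v'\in J_v$, Lemma 9 shows that the sets intersect with probability at most $16j\kappa/H\le1/2$. Moreover,
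$$\log_2|I\cup I'|\ge\tfrac12\log_2|I|+\tfrac12\log_2|I'|+\mathbf 1\{I\cap I'=\emptyset\}.$$
Taking expectations proves the claim. Since $0\le\phi_j\le\log_2N$ for all $j$, the condition $32j\kappa\le H$ must fail at $j=\lfloor4\log_2N\rfloor$.

*Step II: $\tau_G\lesssim H+\kappa\log N$.* Fix a vertex $z$. Take four consecutive windows of lengths $t_0,8H,8H,t_0$, where $t_0=2\kappa\lceil\log_2(8N)\rceil$. Let $J_-$ be the set of vertices that reach $z$ in the second window. Let $J_+$ be the set reached from $z$ in the third.

Each of these sets misses at most $N/8$ vertices in expectation, so each has size below $N/2$ with probability at most $1/4$. Condition on the two middle windows, and suppose that both sets have size at least $N/2$. A given vertex fails to reach $J_-$ in the first window with probability at most $1/(8N)$. The same bound holds for its not being reached from $J_+$ in the last window.

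Thus every vertex reaches every other with probability at least $1/4$. Independent repetition gives $\tau_G\le4(2t_0+16H)$. ∎

**Theorem 3.** *For every connected graph, every $T$, and every algorithm that communicates as in Section 2.2, there are an agent $i$ and an instance, with all positive gaps at least $1/2$, such that*
$$R_i(T)\ge\tfrac18\min\{T,\kappa\}\gtrsim\min\Big\{T,\frac{\tau_G}{\log N}\Big\}.$$
*The algorithm need not be private, and it may know $G$ and $T$.*

*Proof.* Let $(i,J)$ attain $\kappa$. In one instance, arm 1 pays $1$ to the agents in $J$. In another, arm 2 does. All other rewards are zero. Run both instances with the same activations and internal randomness.

Agent $i$ acts identically in the two instances until a member of $J$ has reached it. In each such round, its two regrets sum to at least $|J|/N\ge1/2$. By (10), its two expected regrets sum to at least
$$\frac12\sum_{t=0}^{T-1}(1-t/\kappa)_+\ge\frac14\min\{T,\kappa\}.$$
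One of them is at least half of this amount. Lemma 10 gives the second inequality. ∎

## 5 Conclusion

The optimal coefficient of $\log T$ in the federated bandit is $C_p$. It depends on the local distributions and on $\epsilon$, but not on the graph or on whether the agents trust one another. The graph contributes an additive term $O(\tau_G)$, which cannot be improved in the worst case by more than a factor $O(\log N)$.

The exact constant is an asymptotic result. Audits begin only after $\log_2T\ge(NM)^2$, so (7) is the relevant guarantee at moderate horizons. The planning step is a finite search, for which we claim no computational efficiency. Reaching the constant sooner, and closing the $\log N$ gap, remain open.

## References

[1] Z. Zhu, J. Zhu, J. Liu, Y. Liu. Federated bandit: A gossiping approach. *POMACS* 5(1), 2021.

[2] H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

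[3] H. Zhang, Y. Xu, X. Wang, H.-X. Chen, H. Qiu, L. Yang, Y. Gao. Federated multi-armed bandits with efficient bit-level communications. *NeurIPS*, 2025.

[4] J. Liu, H. Qiu, L. Yang, M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.

[5] Z. Hu, Z. Wang, C. Chen. A near-optimal best-of-both-worlds algorithm for federated bandits. *ICLR*, 2026.

[6] C. Réda, S. Vakili, E. Kaufmann. Near-optimal collaborative learning in bandits. *NeurIPS*, 2022.

[7] A. Shidani, S. Vakili. Optimal regret bounds for collaborative learning in bandits. *ALT*, 2024.

[8] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.

[9] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory* 52, 2006.

[10] T. Li, L. Song. Privacy-preserving communication-efficient federated multi-armed bandits. arXiv:2111.01570, 2021.

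[11] T. Sajed, O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. *ICML*, 2019.

[12] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.

[13] B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.

[14] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

[15] C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. *STOC*, 2019.

[16] A. Saha, A. Ramdas. Optimal e-variables under constraints. arXiv:2604.21680, 2026.

[17] J. Spertus, M. Sridhar, P. Stark. Sequential stratified inference for the mean. Preprint, 2024.

[18] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44, 2019.

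[19] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

# Appendix

## A Preliminaries on the Divergence

We use two published results.

**Minimax theorem [19].** Let $f(u,v)$ be a continuous real function on a product of two convex subsets of Euclidean spaces, one of which is compact. If $f$ is quasi-concave in $u$ and quasi-convex in $v$, then $\sup_u\inf_vf=\inf_v\sup_uf$.

**Duality for bounded rewards [14].** For a law $P$ on $[0,1]$ and $x<1$, the minimum of $\mathrm{KL}(P\|Q)$ over laws $Q$ on $[0,1]$ with mean at least $x$ equals $\sup_{0\le u<1/(1-x)}\mathbb E_P\log(1+u(x-X))$.

Write $F_P(\lambda,x)=\mathbb E_Pg_\lambda(X)-\log(1+\lambda(1-x))$.

**Property 1.** *The function $d$ is nonnegative, nondecreasing in $x$, jointly convex in $(P,x)$, and finite for $x<1$.*

Indeed, $F_P(\lambda,x)$ is the sum of a linear function of $P$ and a convex nondecreasing function of $x$. It vanishes at $\lambda=0$ and is at most $\log\frac1{1-x}$.

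**Property 2.** *The function $F_P(\lambda,x)$ is quasi-concave in $\lambda$.*

For $x=1$ it is nondecreasing. For $x<1$, the increasing substitution $u=\lambda/(1+\lambda(1-x))$ turns it into the concave function
$$\varphi(u)=\mathbb E_P\log\min\big\{1+u(x-X),\ e^\epsilon(1+u(x-1))\big\},\qquad0\le u<\tfrac1{1-x}.\tag{11}$$

**Property 3.** *If $P$ has mean $x-\Delta$ with $\Delta>0$, then $d(P,x)>0$ and $\Delta/d(P,x)\le\frac1{2\Delta}+\frac1\epsilon$.*

Take $v=\min\{\epsilon,4\Delta\}$ and $\lambda=e^v-1$. There is no clipping, and concavity gives $g_\lambda(z)\ge v(1-z)$. Hoeffding's lemma gives $\log(1+\lambda(1-x))\le v(1-x)+v^2/8$. Hence $d(P,x)\ge v\Delta-v^2/8$. If $v=4\Delta$, this is $2\Delta^2$. Otherwise $\epsilon<4\Delta$, and
$$\frac\Delta{d(P,x)}\le\frac1{\epsilon(1-\epsilon/(8\Delta))}\le\frac1\epsilon+\frac1{4\Delta}.$$

## B Full Proofs

### B.1 Proof for Proposition 1

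Let $\bar\nu_k=\frac1N\sum_i\nu_{i,k}$. By Property 1, $\sum_id_{i,k}(x_i)\ge Nd(\bar\nu_k,\mu_1)$ on $\mathcal A$. So the constant vector with entries $1/(Nd(\bar\nu_k,\mu_1))$ lies in $\mathcal W_k$. Property 3 now gives $C_p\le B$.

Fix $c>0$ and write $\gamma=\gamma_k(c)$, which is finite. Every $w\in\mathcal W_k$ satisfies
$$1\le(c\cdot w)\max_id_{i,k}(x_i)/c_i\qquad(x\in\mathcal A).$$
Hence $\gamma>0$ and $c\cdot w\ge1/\gamma$.

Conversely, the convex set
$$\mathcal D=\{v\in\mathbb R^N:\text{ for some }x\in\mathcal A,\ v_i\ge d_{i,k}(x_i)\text{ for all }i\}$$
is disjoint from the open orthant $\{v:v_i<\gamma c_i\text{ for all }i\}$. A separating hyperplane gives a nonzero $w\ge0$ with $w\cdot v\ge\gamma\,w\cdot c$ on $\mathcal D$. Scale it so that $\gamma\,w\cdot c=1$. Then $w\in\mathcal W_k$, and so $\min_{w\in\mathcal W_k}c\cdot w=1/\gamma_k(c)$.

Taking $c=\mathbf 1$ gives the formula for $C_1$. For $C_\infty$, write the maximum coordinate as a maximum over $c$ in the simplex and apply the minimax theorem. The resulting function of $c$ is concave and nonnegative, so restricting to $c>0$ does not change its supremum. ∎

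### B.2 Proof for Lemma 1

The convex function $\sum_iw_id_{i,k}(x_i)$ is finite on $[0,1)^N$ and is at least 1 when $\bar x>\mu_1$. It is also at least 1 when $\bar x=\mu_1$: mix $x$ with a point of $\mathcal A$, use convexity, and let the mixing weight tend to zero.

Since $\mathcal A$ is nonempty, Slater's condition holds for the constraint $\bar x\ge\mu_1$. There is therefore a multiplier $\theta\ge0$ with
$$\sum_iv_i\ge1,\qquad v_i=\inf_{x\in[0,1)}\big\{w_id_{i,k}(x)-\theta(x-\mu_1)\big\}.$$
Including $x=1$ does not lower this infimum, because $d_{i,k}$ is nondecreasing.

Fix $\eta>0$. By Property 2, the minimax theorem applies to $w_iF_{\nu_{i,k}}(\lambda,x)-\theta(x-\mu_1)$ on $[0,\infty)\times[0,1]$. It gives $\lambda_i$ such that
$$w_iF_{\nu_{i,k}}(\lambda_i,x)\ge v_i+\theta(x-\mu_1)-\eta/N\qquad\text{for all }x\in[0,1].$$
Sum these inequalities at the coordinates of any vector with average at least $\mu_1$. This yields $V_k(w,\lambda,\mu_1)\ge1-\eta$. ∎

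### B.3 Proof for Lemma 7

If $\epsilon=\infty$, take $L=P$ and use (11) with the duality of [14].

Let $\epsilon<\infty$. The function $\varphi$ in (11) is continuous and tends to $-\infty$ at the right endpoint. It therefore attains its maximum $d(P,x)$ at some $u$. If $u=0$, then $x-\mathbb E_PX=\varphi'_+(0)\le0$, and $L=Q=P$ works.

Suppose $u>0$, and put $f(z)=1+u(x-z)$, which is positive on $[0,1]$. Define
$$A_-=\{z:f(z)>e^\epsilon f(1)\},\qquad A_+=\{z:f(z)\ge e^\epsilon f(1)\}.$$
Let $L_\pm$ be obtained from $P$ by moving the mass in $A_\pm$ to the point 1. For both signs,
$$\varphi(u)=\epsilon P(A_\pm)+\mathbb E_{L_\pm}\log f(X),\qquad\mathrm{TV}(P,L_\pm)\le P(A_\pm).$$

For $z<1$, the ratio $f(z)/f(1)$ is strictly increasing in $u$. A point with $f(z)=e^\epsilon f(1)$ is thus clipped to the right of $u$ and unclipped to the left. By bounded convergence, the one-sided derivatives are
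$$\varphi'_\pm(u)=\mathbb E_{L_\pm}\Big[\frac{x-X}{f(X)}\Big].$$
Since $\varphi'_+(u)\le0\le\varphi'_-(u)$, some mixture $L$ of $L_+$ and $L_-$ has $\mathbb E_L[(x-X)/f(X)]=0$.

Set $dQ=dL/f$. Then $\int(x-z)\,dQ=0$ and $\int f\,dQ=1$, so $Q$ is a probability law with mean $x$. Finally, $\mathrm{KL}(L\|Q)=\mathbb E_L\log f(X)$. Mixing the two expressions for $\varphi(u)$ gives $\epsilon\,\mathrm{TV}(P,L)+\mathrm{KL}(L\|Q)\le\varphi(u)$. ∎

### B.4 Proof for Inequality (1)

Let $\Theta$ be the time until every agent has reached every other. Let $W(t)$ be the matrix that averages the endpoints of the edge activated in round $t$, and put $\Pi_t=W(t)\cdots W(1)$.

Each $W(t)$ is an orthogonal projection fixing $\mathbf 1$. As in [9], this gives $\mathbb E|\Pi_te_j-\mathbf 1/N|^2\le\lambda_2^t$ in the Euclidean norm. If $j$ has not reached everyone, then $\Pi_te_j$ has a zero entry, and this squared norm is at least $N^{-2}$. Hence
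$$\mathbb P(\Theta>t)\le N^3\lambda_2^t.$$

Alternatively, a message following a fixed shortest path advances with probability $1/|E|$ in each round. Chernoff's bound and a union bound give
$$\mathbb P(\Theta>t)\le N^2\,\mathbb P\big(\mathrm{Bin}(t,1/|E|)<D\big)\le N^22^D\Big(1-\frac1{2|E|}\Big)^t.$$
Truncating either bound at 1 and summing over $t$ proves (1). ∎
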